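\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ent}{\mathcal{S}}
\newcommand{\Kant}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\uq}{\underline{q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sca}[2]{\langle #1|#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Tight Convergence Bounds for Semi-discrete Entropic Optimal Transport, Uniform in the Geometry of the Target}
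\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the derivative $\dot\psi^\eps$ of the potentials of entropic semi-discrete optimal transport with respect to the regularization parameter. Consider any target with $N$ atoms, separation $\delta$ and smallest weight $\umu$. For an $\alpha$-H\"older source we prove $\|\dot\psi^\eps\|_\infty\le CN(\eps/(\delta\umu))^\alpha$, with optimal powers of $\eps$, $\delta$ and $\umu$. For a log-concave source we prove $\|\dot\psi^\eps\|_2\le C\sqrt N\eps/(\delta\umu)$, which is optimal in all four parameters at once. Both bounds hold for every $\eps>0$, and $C$ depends only on the source. We deduce the sharp rate of convergence of entropic maps against Lipschitz test fields, answering a question of Sadhu, Goldfeld and Kato.
\end{abstract}

\section{INTRODUCTION}

In machine learning and statistics, optimal transport is usually computed after an entropic regularization (Cuturi, 2013). Given probability measures $\rho,\mu$ on $\R^d$ and $\eps\ge0$, one solves
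\begin{equation}
\min_{\pi\in\Pi(\rho,\mu)}\int\|x-y\|^2\dd\pi(x,y)+\eps\,\mathrm{KL}(\pi|\rho\otimes\mu),\tag{$\mathrm P_\eps$}
\end{equation}
where $\Pi(\rho,\mu)$ is the set of couplings. To choose $\eps$, one needs to know how fast the solutions move with it. The dual solutions, or potentials, converge as $\eps\to0$ in great generality (Nutz \& Wiesel, 2022). Rates are available for discrete marginals (Cominetti \& San Mart\'in, 1994) and for some continuous ones (L\'opez-Rivera, 2025).

We study the semi-discrete setting, where $\rho$ has a density and $\mu$ has $N$ atoms, so that the potential is a vector $\psi^\eps\in\R^N$. Altschuler, Niles-Weed and Stromme (2022) proved that $\psi^\eps-\psi^0=o(\eps)$. For a positive $\alpha$-H\"older density on a convex body, Delalande (2022, Theorem 2.1) proved that $\|\dot\psi^\eps\|_2=O(\eps^{\alpha'})$ for all $\alpha'<\alpha$. For Lipschitz densities, Sadhu, Goldfeld and Kato (2024) refined his argument and obtained $\psi^\eps-\psi^0=O(\eps^2\log^3(1/\eps))$, the best rate we know of. Such estimates underlie results on map estimation (Pooladian, Divol, \& Niles-Weed, 2023) and on algorithms with decreasing regularization (Genans et al., 2025).

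These rates are not sharp, and their constants are not uniform in the target. The constant in Remark 2.1 of Delalande (2022) is exponential in the radius of the target and contains a factor $N^4/(\umu\delta^4)$, where $\umu$ is the smallest weight and $\delta$ the smallest distance between atoms. It also diverges when three atoms become almost aligned. We reach the exponent $\alpha$ with a constant in which the target enters only through $N$, $\delta$ and $\umu$. For log-concave sources, including Gaussian ones, we determine the optimal dependence on these quantities.

Section \ref{sec:results} states the results. Section \ref{sec:ode} rewrites the ODE satisfied by $\psi^\eps$ in terms of the masses of smoothed Laguerre cells. Sections \ref{sec:lc} and \ref{sec:holder} estimate the resulting expression for log-concave and for H\"older sources. Section \ref{sec:examples} constructs the examples that establish tightness.

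\section{UNIFORM CONVERGENCE BOUNDS}\label{sec:results}

\subsection{Semi-discrete Entropic Potentials}

We identify densities with measures. Let $\rho$ be a probability density on $\R^d$ with finite second moment, positive almost everywhere on its support $\X$, which is convex. Let $\mu=\sum_{j=1}^N\mu_j\delta_{y_j}$ be a probability measure with support $\Y$ and $N\ge2$. Set
\[
\umu=\min_j\mu_j>0,\qquad \delta=\min_{j\ne k}\|y_j-y_k\|>0.
\]
For $\psi\in\R^N$ and $\eps>0$, define
\[
\psi^{c,\eps}(x)=\eps\log\sum_k e^{(\sca{x}{y_k}-\psi_k)/\eps},\qquad
\pi_j(\psi,x)=e^{(\sca{x}{y_j}-\psi_j-\psi^{c,\eps}(x))/\eps},
\]
and let $\psi^{c,0}(x)=\max_k(\sca{x}{y_k}-\psi_k)$. With the conventions of Delalande (2022), the potential $\psi^\eps$ solves
\begin{equation}
\min_{\sca{\psi}{\one}=0}\Kant^\eps(\psi)+\sca{\psi}{\mu},\qquad \Kant^\eps(\psi)=\int\psi^{c,\eps}\dd\rho+\eps,\tag{$\mathrm D_\eps$}
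\end{equation}
which is a semi-dual form of $(\mathrm P_{2\eps})$. The solution is unique. For $\eps>0$ this follows from strict convexity, and for $\eps=0$ from the uniqueness of the optimal map (Brenier, 1991) and the convexity of $\X$.

We write $\pi_j^\eps=\pi_j(\psi^\eps,\cdot)$. We let $\pi_j^0$ be the indicator of the $j$-th Laguerre cell of $\psi^0$, the set where the index $j$ attains the maximum above. Optimality means that $\int\pi_j^\eps\dd\rho=\mu_j$ for all $j$.

\subsection{Tight Behavior of Potentials}

Throughout, $\lesssim$ and $\gtrsim$ hide \emph{universal} constants only. A log-concave probability density $\rho_0$ will enter our bounds through its total variation
\[
P=\sup\Big\{\int\dv\xi\dd\rho_0:\ \xi\in C^1_c(\R^d;\R^d),\ \|\xi\|\le1\Big\}<\infty .
\]
It equals $\mathcal H^{d-1}(\partial\X)/\mathrm{vol}(\X)$ for the uniform density on a convex body. It is at most $\sqrt d$ for the standard Gaussian.

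\begin{assumption}\label{ass}
The set $\X$ is compact, with diameter $D$. The source is $\rho=h\rho_0$, where $\rho_0$ is a log-concave probability density with support $\X$. The function $h$ satisfies $0<m\le h\le M$ and is $\alpha$-H\"older on $\X$ for some $\alpha\in(0,1]$.
\end{assumption}

When $\rho_0$ is uniform, this is the hypothesis of Theorem 2.1 of Delalande (2022). In general it lets $\rho$ vanish on $\partial\X$. We use the norm
\[
\|g\|_{C^\alpha}=\sup_\X|g|+D^\alpha\sup_{x\ne x'}\frac{|g(x)-g(x')|}{\|x-x'\|^\alpha}.
\]

\begin{theorem}\label{th:holder}
Under Assumption \ref{ass}, for every $\eps>0$,
\[
\|\dot\psi^\eps\|_\infty\lesssim L\eps^\alpha,\qquad\text{where}\quad L=\frac{\|h\|_{C^\alpha}}{\alpha m}\,N\Big(\frac{MP}{\delta\umu}\Big)^\alpha .
\]
Moreover $\|\dot\psi^\eps\|_\infty\lesssim \frac Mm N\log(M/\umu)$.
\end{theorem}

For log-concave sources, neither compactness nor H\"older continuity is needed.

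\begin{theorem}\label{th:lc}
Let $\rho=\rho_0$ be a log-concave probability density on $\R^d$. For every $\eps>0$,
\[
\Var_\mu(\dot\psi^\eps)\lesssim N\min\Big\{\frac1{\umu}\Big(\frac{P\eps}{\delta}\Big)^2,\ \frac{P\eps}{\delta}\Big\}.
\]
In particular,
\[
\|\dot\psi^\eps\|_2\lesssim \frac{P\sqrt N}{\delta\umu}\,\eps .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $0\le\eps'\le\eps$. Under Assumption \ref{ass},
$\|\psi^\eps-\psi^{\eps'}\|_\infty\lesssim L\eps^\alpha(\eps-\eps')$. For a log-concave source,
\[
\|\psi^\eps-\psi^{\eps'}\|_2\lesssim\frac{P\sqrt N}{\delta\umu}(\eps^2-\eps'^2),\qquad
\Var_\mu(\psi^\eps-\psi^0)\lesssim\frac{PN}{\delta}\eps^3 .
\]
\end{corollary}

The last bound shows that convergence is superlinear uniformly in the weights, however small they are. We complement these estimates with lower bounds.

\begin{theorem}\label{th:tight}
Fix $\delta>0$. In each of the following cases the target has separation $\delta$.
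\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1]$ and $N\ge2$. There are a source density $h$ on $[0,1]$, with $\frac12\le h\le\frac32$ and $\|h\|_{C^\alpha}\le8$, and a uniform target with $N$ atoms, such that $\|\psi^\eps-\psi^0\|_\infty\gtrsim N\eps^{1+\alpha}/\delta^\alpha$ for all small $\eps$.
\item[(b)] Let $\rho$ be uniform on $[0,1]$, $N=2$ and $\umu\le\frac14$. At $\eps=\delta\umu$, one has $\|\dot\psi^\eps\|_\infty\gtrsim1$ and $\Var_\mu(\dot\psi^\eps)\gtrsim\eps/\delta$.
\item[(c)] Let $\rho$ be uniform on a unit square, $N\ge35$ be odd and $0<\vartheta\le1/(4N)$. There is a target with $N$ atoms and $\frac49\vartheta\le\umu\le\vartheta$ such that $\|\psi^\eps-\psi^0\|_\infty\gtrsim\sqrt N\eps^2/(\delta\umu)$ for all small $\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}[Constants]
By (c), the last bound of Theorem \ref{th:lc} is optimal jointly in $\eps,\delta,\umu,N$, even for the smaller norm $\|\cdot\|_\infty$. By (b), its weight-free bound has the optimal power of $\eps$. By (a) and (b), the powers of $\eps,\delta,\umu$ in Theorem \ref{th:holder} are optimal. We do not know the best power of $N$ in that theorem. It is at least $1-\alpha$ by (a), and at least $\frac12$ for $\alpha=1$ by (c).
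\end{remark}

\begin{remark}[$\eps$-scaling]
For a log-concave source, let $\eps_*=c\delta\umu/(P\sqrt N)$ with $c$ a small universal constant. The schedule $\eps_0=\eps_*/2$, $\eps_{k+1}=\eps_k^2/\eps_*$ satisfies $\|\psi^{\eps_k}-\psi^{\eps_{k+1}}\|_2\le\eps_{k+1}$. Each potential thus approximates the next within the new regularization scale, and a level $\eps$ is reached in $O(\log\log(\eps_*/\eps))$ stages. This concerns exact potentials and is not a complexity bound.
\end{remark}

\subsection{Tight Convergence of Entropic Maps}

The entropic map is $T^\eps=\sum_jy_j\pi_j^\eps$, and $T^0$ is the Brenier map. For a positive Lipschitz density and a Lipschitz field $\varphi$, Sadhu et al.\ (2024) proved $\int\sca{\varphi}{T^\eps-T^0}\dd\rho=O(\eps^2\log^3(1/\eps))$. Their Remark 2 shows that the order $\eps^2$ is attained, and asks whether the logarithm can be removed. It can: apply the next result to each function $\sca{\varphi}{y_j}$.

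\begin{theorem}\label{th:maps}
Under Assumption \ref{ass}, for all $j$, all $\eps>0$ and all $\alpha$-H\"older $\phi:\X\to\R$,
\[
\Big|\int\phi\,(\pi_j^\eps-\pi_j^0)\dd\rho\Big|\lesssim\frac{MP}{\delta}L\,\|\phi\|_{C^\alpha}\,\eps^{1+\alpha}.
\]
\end{theorem}

\paragraph{Notation.} The symbol $\partial_v$ is the derivative with respect to $\psi$ in the direction $v\in\R^N$, and $(e_j)$ is the canonical basis. Unless another argument is shown, functions of $\psi$ are evaluated at $\psi^\eps$, after differentiation. For log-concave sources we take $h=m=M=1$. For a bounded function $g$, let
\[
G_j^g(\psi)=\int\pi_j\,g\dd\rho_0,\qquad \Ent^g(\psi)=-\sum_j\int\pi_j\log\pi_j\;g\dd\rho_0 .
\]
We omit the superscript when $g=1$. Finally,
\[
p=2P\eps/\delta,\qquad \uq=\umu/M\le\min_jG_j,\qquad \eta=p/\uq .
\]

\section{THE GOVERNING ODE IN TERMS OF CELL MASSES}\label{sec:ode}

Like Cominetti and San Mart\'in (1994) and Delalande (2022), we differentiate the optimality condition $G^h(\psi^\eps)=\mu$. The Hessian $H=\nabla^2\Kant^\eps$ is a graph Laplacian with kernel $\R\one$:
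\begin{equation}\label{eq:H}
\sca{u}{Hv}=\frac1\eps\sum_{k<l}(u_l-u_k)(v_l-v_k)\int\pi_k\pi_l\dd\rho .
\end{equation}
We have $\partial_{e_j}\psi^{c,\eps}=-\pi_j$ and $\partial_\eps\psi^{c,\eps}=-\sum_j\pi_j\log\pi_j$. Hence $\partial_\eps G^g=-\nabla\Ent^g$ at fixed $\psi$. All these derivatives have integrands bounded in $x$, so the support may be unbounded. By the implicit function theorem, $\eps\mapsto\psi^\eps$ is $C^1$ on $(0,\infty)$ and
\begin{equation}\label{eq:ode}
\sca{Hv}{\dot\psi^\eps}=-\partial_v\Ent^h\qquad\text{for all }v\in\R^N.
\end{equation}
Delalande bounds $H$ from below and $\nabla\Ent^h$ from above, the latter by partitioning $\X$ around the faces of the cells. We instead bound $\partial_v\Ent^h$ directly in terms of $Hv$.

For $s\ge0$, the shift $\psi^{j,s}=\psi-\eps se_j$ enlarges the $j$-th cell. Write $\pi_{j,s}=\pi_j(\psi^{j,s},\cdot)$ and $Z=1+(e^s-1)\pi_j\in[1,e^s]$. Direct computation gives
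\begin{gather}
\pi_{j,s}=\frac{e^s\pi_j}{Z},\qquad \pi_k(\psi^{j,s},\cdot)=\frac{\pi_k}{Z}\ \ (k\ne j),\qquad \partial_v\pi_{j,s}=\frac{e^s}{Z^2}\partial_v\pi_j,\label{eq:shift}\\
\pi_j=e^{-s}\pi_{j,s}+\Phi_{j,s},\qquad\text{where }\Phi_{j,s}=(1-e^{-s})\pi_j\pi_{j,s}.\label{eq:split}
\end{gather}

\begin{proposition}\label{prop:rep}
For bounded $g$ and $v\in\R^N$,
\[
\partial_v\Ent^g=\int_0^\infty\frac{B_s(g)}{e^s-1}\dd s,\qquad B_s(g)=\sum_j\big[\partial_vG_j^g(\psi^{j,s})-\partial_vG_j^g(\psi)\big].
\]
\end{proposition}
\begin{proof}
For $0<t<1$ and $Z=1+(e^s-1)t$,
\[
\int_0^\infty\frac{e^st/Z-t}{e^s-1}\dd s=t(1-t)\int_0^\infty\frac{\dd s}{Z}=-t\log t .
\]
The $t$-derivative of the first integrand is $(e^sZ^{-2}-1)/(e^s-1)$. Its absolute value is at most $3/Z$, and $\int_0^\infty Z^{-1}\dd s\le1+\log(1/t)$. We differentiate at $t=\pi_j$, multiply by $g\,\partial_v\pi_j$, and integrate against $\rho_0$. Fubini's theorem applies because $|\partial_v\pi_j|\le2\|v\|_\infty\pi_j/\eps$.
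\end{proof}

The separation $\delta$ enters our main estimates only through the next statement, proved in Section \ref{app:layer}.

\begin{proposition}\label{prop:layer}
The function $q_j(s)=G_j(\psi^{j,s})$ satisfies $0\le q_j'\le\min(q_j,p)$. Moreover,
\[
\sum_{k\ne j}\frac{\big(\partial_sG_k(\psi^{j,s})\big)^2}{G_k(\psi^{j,s})}\le(1+s)\,\eta\,q_j'(s).
\]
\end{proposition}

Our two estimates for the right-hand side of \eqref{eq:ode} are the following.

\begin{theorem}\label{th:S-lc}
For a log-concave source and $v\in\R^N$,
\[
|\partial_v\Ent|^2\lesssim N\beta\sum_j\frac{(Hv)_j^2}{\mu_j},\qquad\text{where }\beta=\min(p,p^2/\umu).
\]
\end{theorem}

\begin{theorem}\label{th:S-holder}
Under Assumption \ref{ass}, for $v\in\R^N$ and $\alpha$-H\"older $g$,
\[
|\partial_v\Ent^g|\lesssim\frac Nm\|Hv\|_1\min\Big\{\frac{\eta^\alpha}{\alpha}\|g\|_{C^\alpha},\ \|g\|_\infty\log\frac1{\uq}\Big\}.
\]
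\end{theorem}

The upper bounds of Section \ref{sec:results} are deduced from them in Section \ref{app:main}.

\section{BOUNDING $\nabla\Ent$ FOR LOG-CONCAVE SOURCES}\label{sec:lc}

The theorem of Pr\'ekopa (1973) states that integrating a log-concave function in some of its variables gives a log-concave function of the others. Both $\pi_j$ and $\Phi_{j,s}$ are log-concave in $(\psi,x)$. Thus $G_j$ and $\int\Phi_{j,s}\dd\rho_0$ are log-concave in $\psi$. Since also $\sum_j\pi_j=1$, at every $\psi$ and in every direction $\xi$ we have
\begin{equation}\label{eq:prekopa}
\partial_\xi^2G_j\le\frac{(\partial_\xi G_j)^2}{G_j},\qquad\sum_j\partial_\xi^2G_j^g=0 .
\end{equation}
This use of Pr\'ekopa's theorem is classical in discrete choice theory (Caplin \& Nalebuff, 1991). Delalande (2022) applies the Pr\'ekopa--Leindler inequality to a different functional, to prove strong convexity of $\Kant^\eps$. Derivatives of cell masses for log-concave sources also appear in the stability estimates of Ruan (2026).

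\begin{proof}[Proof of Theorem \ref{th:S-lc}]
Let $A_j(s)=-\partial_v^2\log G_j(\psi^{j,s})\ge0$ and $\gamma_j=\partial_v\log G_j=-(Hv)_j/\mu_j$. The equality in \eqref{eq:prekopa} gives the usual identity for the Fisher information:
\begin{equation}\label{eq:fisher}
\sum_j\mu_jA_j(0)=\sum_j\mu_j\gamma_j^2=\sum_j\frac{(Hv)_j^2}{\mu_j}.
\end{equation}
Fix $j$, and write $q=q_j$, $A=A_j$ and $r(s)=\partial_v\log G_j(\psi^{j,s})-\gamma_j$. The contribution of $j$ in Proposition \ref{prop:rep} is
\[
\int_0^\infty\frac{q(s)r(s)}{e^s-1}\dd s+\gamma_j\int_0^\infty\frac{q(s)-\mu_j}{e^s-1}\dd s .
\]
By \eqref{eq:fisher} and the Cauchy--Schwarz inequality, it suffices to show
\begin{equation}\label{eq:goal}
\int_0^\infty\frac{q|r|}{e^s-1}\dd s\lesssim\sqrt{\beta\mu_jA(0)},\qquad
\int_0^\infty\frac{q-\mu_j}{e^s-1}\dd s\lesssim\sqrt{\beta\mu_j}.
\end{equation}
Proposition \ref{prop:layer} gives $q-\mu_j\le\min(ps,\mu_j(e^s-1))$. The second integral is therefore $\lesssim\min(p,\sqrt{p\mu_j})\le\sqrt{\beta\mu_j}$. We turn to the first.

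\medskip\noindent\textbf{Comparison of $A(s)$ with $A(0)$.}
Let $s>0$. Integrating \eqref{eq:split} writes $G_j$ as a sum $G^{(1)}+G^{(2)}$ of two log-concave functions of $\psi$. At $\psi^\eps$, the share of the first is $\theta(s)=e^{-s}q(s)/\mu_j\in(0,1)$. Differentiating twice,
\[
\partial_v^2\log G_j=\theta\,\partial_v^2\log G^{(1)}+(1-\theta)\,\partial_v^2\log G^{(2)}+\frac{\theta}{1-\theta}r^2 .
\]
The middle term is nonpositive, so
\begin{equation}\label{eq:compare}
A(s)\le\frac{A(0)}{\theta}+\frac{r^2}{1-\theta}.
\end{equation}

\noindent\textbf{Control of $r$.}
Let $\E_s$ be the expectation under $\pi_{j,s}\rho/q(s)$. Put $\kappa(s)=\E_s\pi_{j,s}=1-q'/q\in(0,1)$. Since $\partial_s\pi_{j,s}=\pi_{j,s}(1-\pi_{j,s})$ and $q$ is log-concave,
\begin{equation}\label{eq:kappa}
0\le\kappa'=\kappa+\kappa^2-2\E_s\pi_{j,s}^2\le\kappa(1-\kappa).
\end{equation}
By \eqref{eq:split}, $1/\theta=\E_s[(1-(1-e^{-s})\pi_{j,s})^{-1}]$. Jensen's inequality then yields $1-\theta\ge(1-e^{-s})\kappa$. With $R=\sqrt{\kappa(e^s-1)}$, it follows that
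\[
\sqrt{\frac{\kappa'}{1-\theta}}\le\frac12\Big(\frac{\kappa'}{\kappa}+\frac1{1-e^{-s}}\Big)=\frac{R'}{R}.
\]
The Hessian of $-\log G_j$ is positive semidefinite, so $r'^2\le A\kappa'$. Together with \eqref{eq:compare}, this gives
\[
|r'|\le\sqrt{A(0)\kappa'/\theta}+|r|R'/R .
\]
Since $r(0)=0$, we have $|r|/R\to0$ as $s\to0$. Integrating $(|r|/R)'$ and using $\kappa(s)\le1$, we obtain
\begin{equation}\label{eq:r}
|r(s)|\le\sqrt{A(0)(e^s-1)}\int_0^s\sqrt{\frac{\kappa'(u)}{\theta(u)\kappa(u)(e^u-1)}}\dd u .
\end{equation}

\noindent\textbf{Integration in $s$.}
We have $\int_s^\infty(e^t-1)^{-1/2}\dd t\le4e^{-s/2}$, and $q'(s)\le\min(q(u)e^{s-u},p)$ for $s\ge u$. An integration by parts gives
\[
\int_u^\infty\frac{q(s)\dd s}{\sqrt{e^s-1}}\le4e^{-u/2}\Big(q(u)+4\sqrt{p\,q(u)}\Big)\lesssim\sqrt{\mu_j\theta(u)\,(q(u)+p)} .
\]
By \eqref{eq:r} and Fubini's theorem,
\begin{equation}\label{eq:last}
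\int_0^\infty\frac{q|r|}{e^s-1}\dd s\lesssim\sqrt{\mu_jA(0)}\int_0^\infty\sqrt{\frac{W(u)}{e^u-1}}\dd u,\qquad W=\frac{\kappa'}{\kappa}(q+p).
\end{equation}
If $p>\umu/2$, then \eqref{eq:kappa} gives $W\le(q+p)q'/q\le2p\le4\beta$. If $p\le\umu/2$, then $\kappa\ge\frac12$ and $q+p\le\frac32q$. In that case \eqref{eq:prekopa} and Proposition \ref{prop:layer} give
\begin{equation}\label{eq:W}
W\le3\kappa'q=3\Big(\frac{q'^2}{q}+\sum_{k\ne j}\partial_u^2G_k(\psi^{j,u})\Big)\le3(2+u)\frac{p\,q'(u)}{\umu}\le3(2+u)\beta .
\end{equation}
In both cases \eqref{eq:last} implies \eqref{eq:goal}.
\end{proof}

\begin{remark}[Dependence on $N$]
For $\eps\le\delta\umu/(4P)$, one may replace $N$ by $\diam(\Y)/\delta$ in Theorem \ref{th:lc}. Indeed, log-concavity gives $q_j'(s)\le q_j'(0)q_j(s)/\mu_j\le(1+s)q_j'(0)$. By \eqref{eq:W}, the bounds \eqref{eq:goal} then hold with $\beta_j=p\,q_j'(0)/\umu$ in place of $\beta$. Finally $\eps\dv T^\eps=\frac12\sum_{j,k}\pi_j\pi_k\|y_j-y_k\|^2$, so
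\[
\sum_jq_j'(0)\le\frac{2\eps}{\delta^2}\int\dv(T^\eps-y_1)\dd\rho\le p\,\frac{\diam(\Y)}{\delta}.
\]
\end{remark}

\section{BOUNDING $\nabla\Ent^g$ FOR H\"OLDER SOURCES}\label{sec:holder}

The masses $G_j^g$ need not be log-concave. For $\eps=0$, their regularity was studied by Kitagawa, M\'erigot and Thibert (2019) through the transversality of the faces of the cells. We use instead a one-sided bound with a universal constant. Call $g$ \emph{admissible} if $\frac12\le g\le\frac32$ and $g$ is $\frac1{2D}$-Lipschitz on $\X$.

\begin{proposition}\label{prop:semi}
There is a universal constant $K$ with the following property. For admissible $g$, for $\Phi=\pi_j$ or $\Phi=\Phi_{j,s}$ with $s>0$, at every $\psi$ and in every direction $\xi$,
\[
\int\partial_\xi^2\Phi\;g\dd\rho_0\le K\,\frac{\big(\int|\partial_\xi\Phi|\dd\rho_0\big)^2}{\int\Phi\dd\rho_0}.
\]
\end{proposition}

The proof, by localization, is in Section \ref{app:semi}. To use it at the shifted potentials we need to control
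\[
F_j(s)=\frac1\eps\sum_k|v_j-v_k|\int(\pi_j\pi_k)(\psi^{j,s},\cdot)\dd\rho_0\ \ge\ \int|\partial_v\pi_{j,s}|\dd\rho_0 .
\]
If $v$ is viewed as a voltage on an electrical network, $F_j(s)$ is the total current on the edges at $j$. The next estimate is proved in Section \ref{app:current}.

\begin{proposition}\label{prop:current}
If $\|Hv\|_1\le2m$, then for all $s\ge0$,
\[
F_j(s)\le2e^s,\qquad\sum_jF_j(s)\le14Ne^{s/2}\Lambda(s),\qquad\text{where }\Lambda(s)=\min(1+\eta s,1/\uq).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:S-holder}]
If $Hv=0$, then $v$ is constant and $\partial_v\Ent^g=0$. Otherwise we normalize so that $\|Hv\|_1=2m$.

\medskip\noindent\textbf{Control for bounded $g$.}
We use \eqref{eq:shift}, the bound $|e^sZ^{-2}-1|\le e^s-1$ and Proposition \ref{prop:current}. They give
\begin{equation}\label{eq:bounded}
|B_s(g)|\le N\|g\|_\infty\min\{2(e^s-1),\ 16e^{s/2}\Lambda(s)\}.
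\end{equation}
Let $\Lambda_0=2+\min(\eta,1/\uq)$, so that $\Lambda(s)\le\Lambda_0(1+s)$. Splitting the integral of Proposition \ref{prop:rep} at $s=4\log\Lambda_0$ yields $|\partial_v\Ent^g|\lesssim N\|g\|_\infty\log\Lambda_0$.

Since $\uq\le\frac12$, this proves the second bound of the theorem. It also proves the first when $\eta\ge\frac12$, because then $\log(2+\eta)\le(5\eta)^\alpha/\alpha$. From now on $\eta\le\frac12$.

\medskip\noindent\textbf{Control for Lipschitz $g$.}
First let $g$ be admissible. Put $Q_j=\nabla^2G_j^g(\psi^{j,s})$ and $\zeta_j=-\eps e_j$, so that $\partial_sB_s(g)=\sum_jQ_j(v,\zeta_j)$. Note that $\int|\partial_{\zeta_j}\pi_{j,s}|\dd\rho_0=q_j'\le p$. For $t>0$, Proposition \ref{prop:semi} in the directions $v\pm t\zeta_j$ gives
\begin{equation}\label{eq:polar}
2t|Q_j(v,\zeta_j)|\le\frac{2K}{\uq}\big(F_j(s)^2+t^2p^2\big)-Q_j(v,v)-t^2Q_j(\zeta_j,\zeta_j).
\end{equation}
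By Proposition \ref{prop:current}, $\sum_jF_j(s)^2\le28N(1+s)e^{3s/2}$.

For $k\ne j$, the function $\partial_{\zeta_j}\pi_k$ has constant sign. The equality in \eqref{eq:prekopa} and Propositions \ref{prop:semi} and \ref{prop:layer} therefore give
\[
-Q_j(\zeta_j,\zeta_j)=\sum_{k\ne j}\partial_s^2G_k^g(\psi^{j,s})\le K(1+s)p^2/\uq .
\]
The terms $Q_j(v,v)$ are evaluated at different points, so \eqref{eq:prekopa} does not apply to their sum. We use \eqref{eq:split} to return to $\psi^\eps$. Since $\partial_v\Phi_{j,s}=(1-Z^{-2})\partial_v\pi_j$ and $\int\pi_j^2\dd\rho_0=q_j(0)-q_j'(0)\ge\uq/2$, we have
\[
\int|\partial_v\Phi_{j,s}|\dd\rho_0\le4(1-e^{-s}),\qquad\int\Phi_{j,s}\dd\rho_0\ge(1-e^{-s})\uq/2 .
\]
By \eqref{eq:split}, \eqref{eq:prekopa} and Proposition \ref{prop:semi},
\[
-\sum_jQ_j(v,v)=e^s\sum_j\int\partial_v^2\Phi_{j,s}\;g\dd\rho_0\le32KNe^s/\uq .
\]
Summing \eqref{eq:polar} over $j$ with $t=e^{3s/4}/p$ gives $|\partial_sB_s(g)|\lesssim N\eta(1+s)e^{3s/4}$. Also $B_0=0$.

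For an arbitrary Lipschitz $g\neq0$, both $1$ and $1+g/(2\|g\|_{C^1})$ are admissible, where $\|\cdot\|_{C^1}$ is our H\"older norm with exponent $1$. By linearity,
\begin{equation}\label{eq:lip}
\frac{|B_s(g)|}{e^s-1}\lesssim N\eta\,e^{-s/5}\|g\|_{C^1}.
\end{equation}

\noindent\textbf{Conclusion.}
Let $\|g\|_{C^\alpha}=1$ and $r=\eta e^{-s/5}\le1$. The function
\[
g_r(x)=\min_{x'\in\X}\big(g(x')+r^{\alpha-1}\|x-x'\|/D\big)
\]
satisfies $0\le g-g_r\le r^\alpha$ and $\|g_r\|_{C^1}\le2r^{\alpha-1}$. We apply \eqref{eq:bounded} to $g-g_r$ and \eqref{eq:lip} to $g_r$. This gives $|B_s(g)|/(e^s-1)\lesssim N\eta^\alpha e^{-\alpha s/5}$, and it remains to integrate in $s$.
\end{proof}

\section{EXTREMAL EXAMPLES}\label{sec:examples}

This section proves Theorem \ref{th:tight}. In the first two examples, $y_j=j\delta$, $\ell=\eps/\delta$ and $a_j=(\psi^\eps_{j+1}-\psi^\eps_j)/\delta$. Then $\pi_{j+1}/\pi_j=e^{(x-a_j)/\ell}$.

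\subsection{An Oscillating Density}

Take $\mu_j=1/N$ and
\[
h(x)=1+\tfrac12N^{-\alpha}\operatorname{sign}(\sin2\pi Nx)\,|\sin2\pi Nx|^\alpha ,
\]
whose H\"older seminorm is at most $(2\pi)^\alpha$. The unregularized cells meet at the points $x_j=j/N$. Corollary \ref{cor} gives $a_j-x_j=o(\ell)$ as $\eps\to0$.

For $|x-x_j|\le1/(2N)$, all weights other than $\pi_j,\pi_{j+1}$ are exponentially small in $1/\eps$. Hence $\sum_{k>j}\pi_k$ is exponentially close to $(1+e^{-(x-a_j)/\ell})^{-1}$ there. Elsewhere, both are exponentially close to $\one_{x>x_j}$. The condition $\sum_{k>j}\int\pi_kh=\int_{x_j}^1h$ thus reads
\[
\int_{x_j}^{a_j}h=-\ell\int_0^\infty\frac{h(a_j+\ell t)-h(a_j-\ell t)}{1+e^t}\dd t+o(\ell^2).
\]
By dominated convergence,
\[
\frac{a_j-x_j}{\ell^{1+\alpha}}\longrightarrow-\int_0^\infty\frac{(2\pi t)^\alpha}{1+e^t}\dd t ,
\]
and the last integral is bounded below uniformly in $\alpha$. Since $\psi_N^\eps-\psi_1^\eps=\delta\sum_{j<N}a_j$, part (a) follows.

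\subsection{A Light Atom}

For the uniform source and $N=2$, the equation $\int_0^1\pi_1=\mu_1$ has the explicit solution
\[
a_1=\mu_1+\ell\log(1-e^{-\mu_1/\ell})-\ell\log(1-e^{-\mu_2/\ell}).
\]
Therefore $\dot\psi_2^\eps-\dot\psi_1^\eps=\Gamma(\mu_1/\ell)-\Gamma(\mu_2/\ell)$, where $\Gamma(u)=\log(1-e^{-u})-u/(e^u-1)$ is strictly increasing. At $\ell=\umu\le\frac14$, this difference has absolute value at least $\Gamma(3)-\Gamma(1)>0$. As $\Var_\mu(\dot\psi^\eps)=\mu_1\mu_2(\dot\psi_2^\eps-\dot\psi_1^\eps)^2$, part (b) follows.

\subsection{A Fan of Thin Cells}

We place one small cell at the apex of a fan. Let $\X=[0,1]\times[-\frac12,\frac12]$, $n=N-2$ and $J=\{-n,-n+2,\dots,n\}$. Index the atoms by $J\cup\{*\}$ and set
\[
y_*=0,\quad\psi_*=0,\qquad y_j=\big(\vartheta(n^2-j^2/2),\ j\big),\quad\psi_j=\vartheta n^{3/2}\quad(j\in J).
\]
Let $\mu$ be the vector of areas of the Laguerre cells of $\psi$. Then $\psi=\psi^0$ up to a constant. The separation lies in $[1,2]$. This is enough, because the problem is invariant under a common rescaling of $\Y$, $\psi$ and $\eps$.

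\medskip\noindent\textbf{The weights.}
Write $x_2=\vartheta tx_1$, so that the area element is $\vartheta x_1\dd x_1\dd t$. Among $j\in J$, the product $\sca{x}{y_j}=\vartheta x_1(n^2+jt-j^2/2)$ is largest when $j$ is nearest to $t$. The cell $*$ is
\[
x_1\le b(t):=\frac{n^{3/2}}{n^2+\max_{j\in J}(jt-j^2/2)} .
\]
We have $b\le2n^{-1/2}\le\frac12$ everywhere, and $b\ge\frac23n^{-1/2}$ on $[-n,n]$. Thus $\mu_*\ge\frac49\vartheta$. The cell $j$ contains $\{|t-j|\le1,\ b(t)\le x_1\le1\}$, with equality when $|j|<n$. This set has area between $\frac34\vartheta$ and $\vartheta$. Hence $\frac49\vartheta\le\umu\le\vartheta$.

\medskip\noindent\textbf{The small cell.}
The cell $*$ is a polygon. It has the edge $\{0\}\times[-\vartheta\sqrt n,\vartheta\sqrt n]$ and one edge with normal $y_j$ for each $j\in J$. It does not meet the other sides of $\X$. Its area $V(\psi)$ is therefore a quadratic polynomial near $\psi^0$.

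The derivative $\partial_{e_j}V$ is the vertical extent of the $j$-th edge divided by $\vartheta(n^2-j^2/2)$. Consequently
\[
-\partial_{e_*}V=\sum_{j\in J}\partial_{e_j}V\le4n^{-3/2},\qquad\|\nabla V\|_1\le8n^{-3/2}.
\]
We have $\det(y_j,y_k)=\vartheta(k-j)(n^2+jk/2)$. For the $n-1$ indices with $|j|<n$, intersecting consecutive edges gives
\[
\partial_{e_j}^2V=-\frac{\det(y_{j-2},y_{j+2})}{\det(y_{j-2},y_j)\det(y_j,y_{j+2})}\le-\frac2{9\vartheta n^2}.
\]
For each of the three other indices, the log-concavity of $V$ gives $\partial_{e_j}^2V\le(\partial_{e_j}V)^2/V\le36/(\vartheta n^3)$. Since $n\ge33$, the Laplacian of $V$ in $\psi$ satisfies $\Delta V\le-1/(9\vartheta n)$.

\medskip\noindent\textbf{The bias.}
Let $U$ have independent centered standard Gumbel coordinates, and let $\sigma^2$ be their variance. The classical Gumbel representation of the softmax gives $G_*(\psi)=\E V(\psi-\eps U)$; see Ta\c{s}kesen, Shafieezadeh-Abadeh and Kuhn (2023) for its role in semi-discrete transport. The vector $U$ has exponential tails, and $\psi^\eps-\psi^0=O(\eps^2)$ by Corollary \ref{cor}. The equation $G_*(\psi^\eps)=V(\psi^0)$ therefore becomes
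\[
\sca{\nabla V}{\psi^\eps-\psi^0}=-\tfrac12\sigma^2\eps^2\Delta V+o(\eps^2).
\]
For small $\eps$ we get $\|\psi^\eps-\psi^0\|_\infty\gtrsim\eps^2|\Delta V|/\|\nabla V\|_1\ge\eps^2\sqrt n/(72\vartheta)$. This is part (c).

\section{CONCLUSION}

For $\alpha$-H\"older sources, semi-discrete entropic potentials converge at the rate $\eps^{1+\alpha}$, with a constant that ignores the angles and the diameter of the target. For log-concave sources, the worst-case bias has order $\sqrt N\eps^2/(\delta\umu)$. It remains open whether the factor $\sqrt N$ also suffices for Lipschitz sources that are not log-concave.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Altschuler, J. M., Niles-Weed, J., \& Stromme, A. J. (2022). Asymptotics for semidiscrete entropic optimal transport. \emph{SIAM J. Math. Anal.}, 54.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44.

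Caplin, A., \& Nalebuff, B. (1991). Aggregation and imperfect competition: on the existence of equilibrium. \emph{Econometrica}, 59.

Cominetti, R., \& San Mart\'in, J. (1994). Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Program.}, 67.

Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}.

Delalande, A. (2022). Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}. arXiv:2110.12678.

Genans, F., Godichon-Baggioni, A., Vialard, F.-X., \& Wintenberger, O. (2025). Decreasing entropic regularization averaged gradient for semi-discrete optimal transport. arXiv:2510.27340.

Kannan, R., Lov\'asz, L., \& Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 13.

Kitagawa, J., M\'erigot, Q., \& Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21.

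L\'opez-Rivera, P. (2025). A uniform rate of convergence for the entropic potentials in the quadratic Euclidean setting. arXiv:2502.00084.

Lov\'asz, L., \& Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4.

Nutz, M., \& Wiesel, J. (2022). Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields}, 184.

Pooladian, A.-A., Divol, V., \& Niles-Weed, J. (2023). Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. \emph{ICML}.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34.

Ruan, Y. (2026). Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.

Sadhu, R., Goldfeld, Z., \& Kato, K. (2024). Approximation rates of entropic maps in semidiscrete optimal transport. arXiv:2411.07947.

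Ta\c{s}kesen, B., Shafieezadeh-Abadeh, S., \& Kuhn, D. (2023). Semi-discrete optimal transport: hardness, regularization and numerical solution. \emph{Math. Program.}, 199.
\par}

\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Proofs of the Upper Bounds of Section \ref{sec:results}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{th:holder}]
Choose $v$ with $Hv=e_j-e_k$. By \eqref{eq:ode}, $\dot\psi_j^\eps-\dot\psi_k^\eps=-\partial_v\Ent^h$, to which Theorem \ref{th:S-holder} applies. The coordinates of $\dot\psi^\eps$ sum to zero, so $\|\dot\psi^\eps\|_\infty\le\max_{j,k}|\dot\psi_j^\eps-\dot\psi_k^\eps|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lc}]
Choose $v$ with $(Hv)_j=\mu_j(\dot\psi_j^\eps-\sca{\dot\psi^\eps}{\mu})$. Both $\sca{Hv}{\dot\psi^\eps}$ and $\sum_j(Hv)_j^2/\mu_j$ then equal $\Var_\mu(\dot\psi^\eps)$. By \eqref{eq:ode} and Theorem \ref{th:S-lc}, $\Var_\mu(\dot\psi^\eps)\lesssim N\beta$. Finally,
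\[
\Var_\mu(\dot\psi^\eps)\ge\umu\min_{c\in\R}\|\dot\psi^\eps-c\one\|_2^2=\umu\|\dot\psi^\eps\|_2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Integrate the bounds of the two theorems, using that $\Var_\mu^{1/2}$ is a seminorm. They imply in particular that $\psi^\eps$ has a limit as $\eps\to0$. Since $0\le\Kant^\eps-\Kant^0\le\eps(1+\log N)$, this limit solves $(\mathrm D_0)$, and so equals $\psi^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:maps}]
Put $g=\phi h$, so that $\|g\|_{C^\alpha}\le\|\phi\|_{C^\alpha}\|h\|_{C^\alpha}$. We have
\[
\frac{\mathrm d}{\mathrm d\eps}\int\phi\,\pi_j^\eps\dd\rho=-\partial_{e_j}\Ent^g+\partial_{\dot\psi^\eps}G_j^g .
\]
For the first term, we use Theorem \ref{th:S-holder} with $\|He_j\|_1\le2Mq_j'(0)/\eps\le4MP/\delta$. The second is at most $2\|\dot\psi^\eps\|_\infty M\|\phi\|_\infty p/\eps$ in absolute value. Both terms are thus $\lesssim(MP/\delta)L\|\phi\|_{C^\alpha}\eps^\alpha$. Since $\psi^\eps\to\psi^0$, we have $\pi_j^\eps\to\pi_j^0$ almost everywhere, and we may integrate from $0$.
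\end{proof}

\subsection{Proof of Proposition \ref{prop:layer}}\label{app:layer}

\begin{proof}
We have $q_j'=\int\pi_{j,s}(1-\pi_{j,s})\dd\rho_0\in[0,q_j]$. To get $q_j'\le p$, we show that $\int\pi_j(1-\pi_j)\dd\rho_0\le p$ at every $\psi$. Write
\begin{equation}\label{eq:z}
\pi_j=\frac1{1+e^z},\qquad z(\psi,x)=\log\sum_{k\ne j}e^{(\sca{x}{y_k-y_j}-\psi_k+\psi_j)/\eps}.
\end{equation}
The function $z$ is jointly convex. Take derivatives in $x$, and let $\ell=\eps/\delta$ and $a=\ell\|\nabla z\|$. From $\Delta e^z\ge\ell^{-2}e^z$ we get $\ell^2\Delta z\ge1-a^2$.

By convexity, the field $\xi=\ell\nabla z/\sqrt{1+a^2}$ satisfies $\dv\xi\ge\ell\Delta z/(1+a^2)^{3/2}\ge0$. Since $\nabla(1-\pi_j)=\pi_j(1-\pi_j)\nabla z$,
\[
\ell\dv\big((1-\pi_j)\xi\big)\ge\pi_j(1-\pi_j)\frac{a^2(1+a^2)+\ell^2\Delta z}{(1+a^2)^{3/2}}
\ge\pi_j(1-\pi_j)\frac{1+a^4}{(1+a^2)^{3/2}}\ge\frac{\pi_j(1-\pi_j)}2 .
\]
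The field $(1-\pi_j)\xi$ has norm at most $1$ and bounded divergence. After a cutoff, the definition of $P$ bounds the $\rho_0$-integral of the left-hand side by $\ell P=p/2$.

For the last claim, let $k\ne j$ and $c_k=-\partial_sG_k(\psi^{j,s})$. Then $0\le c_k\le G_k(\psi^{j,s})$ and $\sum_{k\ne j}c_k=q_j'\le p$. In particular $\uq\le G_k(\psi^{j,s})+ps$, and so
\[
\uq\,\frac{c_k}{G_k(\psi^{j,s})}\le c_k+ps\le(1+s)p .
\]
Multiply by $c_k/\uq$ and sum over $k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:semi}}\label{app:semi}

We use the localization lemma of Lov\'asz and Simonovits (1993); see also Kannan, Lov\'asz and Simonovits (1995). \emph{Let $u_1,u_2$ be lower semicontinuous integrable functions on $\R^n$ with positive integrals. Then there are $a,b\in\R^n$ and an affine function $l\ge0$ on $[0,1]$ such that $\int_0^1u_i((1-t)a+tb)\,l(t)^{n-1}\dd t>0$ for $i=1,2$.}

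\begin{proposition}\label{prop:sets}
Let $\nu$ have density $e^fw$ on a closed convex set $\Omega\subset\R^n$. Assume that $w$ is bounded, integrable and log-concave. Assume that $f$ is continuous and that $t\mapsto f((1-t)a+tb)$ is $1$-Lipschitz on $[0,1]$ for all $a,b\in\Omega$. If $A,B,C\subset\Omega$ are convex and $\frac12(A+B)\subset C$, then
\[
\big[\nu(A)+\nu(B)-2\nu(C)\big]\,\nu(A\cap B)\le120\,\nu(A\triangle B)^2 .
\]
\end{proposition}

\begin{proof}
We may assume $\nu(A\cap B)>0$. We extend $w$ by zero outside $\Omega$.

\medskip\noindent\textbf{The case $\Omega=[0,1]$.}
Let $a\le a'$ be the left endpoints of the intervals $A,B$, and $b\le b'$ their right endpoints. Then $\nu(A\triangle B)=\nu([a,a'])+\nu([b,b'])$, and $C$ contains $(\frac{a+a'}2,\frac{b+b'}2)$.

Put $r=(b'-b)/2\le\frac12$ and $I_k=[b'-(k+1)r,\,b'-kr]$. The bracket in the statement is at most $\nu(I_0)-\nu(I_1)$ plus the analogous term at the left end. By symmetry it suffices to prove
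\begin{equation}\label{eq:1d}
\big[\nu(I_0)-\nu(I_1)\big]\,\nu([0,b])\le120\,\nu([b,b'])^2 .
\end{equation}
We may assume $\nu(I_0)>\nu(I_1)$ and, by homogeneity, $f(b+r)=0$. Let $w_k=\int_{I_k}w$ and $\gamma=w_1/w_0$. Since $|f|\le r$ on $[b,b']$,
\[
\gamma\le e^{2r},\qquad\nu(I_0)-\nu(I_1)\le w_0-w_1+2r(w_0+w_1).
\]
The sequence $(w_k)$ is log-concave, so $w_k\le\gamma^kw_0$. The intervals $I_k$ with $2\le k<1/r$ cover $[0,b]$. Hence $S=\int_0^bw$ satisfies $rS\le e^2w_0$.

It also satisfies $(w_0-w_1)S\le w_0^2$. This is trivial if $\gamma\ge1$, and follows by summing a geometric series otherwise. Therefore
\[
[\nu(I_0)-\nu(I_1)]\,S\le(1+2e^2)(w_0+w_1)^2 .
\]
Finally $\nu([0,b])\le eS$ and $(w_0+w_1)^2\le e\,\nu([b,b'])^2$. As $e^2(1+2e^2)<120$, we obtain \eqref{eq:1d}.

\medskip\noindent\textbf{The general case.}
Suppose the inequality fails. For $\tau$ slightly larger than $\nu(A\triangle B)/\nu(A\cap B)$, the functions
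\[
u_1=(\one_A+\one_B-2\cdot\one_C-120\tau\one_{A\triangle B})e^fw,\qquad u_2=(\tau\one_{A\cap B}-\one_{A\triangle B})e^fw
\]
have positive integrals. They are bounded, and continuous outside the boundaries of finitely many convex sets. Their lower semicontinuous envelopes thus lie below them and equal them almost everywhere.

Apply the localization lemma to these envelopes. It provides a weighted segment on which $u_1$ and $u_2$ both have positive integrals. We may shorten this segment so that it lies in $\Omega$, and parametrize it by $[0,1]$. Along it, $w\,l^{n-1}$ is log-concave and $f$ is $1$-Lipschitz. The two positive integrals then contradict the one-dimensional case.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:semi}]
With $z$ as in \eqref{eq:z}, we have $\Phi_{j,s}=(1+e^z)^{-1}-(e^s+e^z)^{-1}$. In both cases, therefore, $\Phi=\int_z^\infty\lambda(t)\dd t$, with respectively
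\[
\lambda(t)=\frac{e^t}{(1+e^t)^2},\qquad\lambda(t)=\int_0^s\frac{2e^{t+u}}{(e^t+e^u)^3}\dd u .
\]
Both functions are log-concave, the second by Pr\'ekopa's theorem.

Let $\nu$ have density $g(x)\rho_0(x)\lambda(t)$ on $\X\times\R$. Since $\log g$ is $1/D$-Lipschitz, $\nu$ satisfies the hypotheses of Proposition \ref{prop:sets}. The sets $C_\tau=\{(x,t)\in\X\times\R:z(\psi+\tau\xi,x)\le t\}$ are convex, and $\frac12(C_\tau+C_{-\tau})\subset C_0$.

Write $\Phi_\tau=\Phi(\psi+\tau\xi,\cdot)$. Proposition \ref{prop:sets} gives
\[
\int(\Phi_\tau+\Phi_{-\tau}-2\Phi_0)\,g\dd\rho_0\le120\,\frac{\big(\int|\Phi_\tau-\Phi_{-\tau}|\,g\dd\rho_0\big)^2}{\int\min(\Phi_\tau,\Phi_{-\tau})\,g\dd\rho_0}.
\]
Divide by $\tau^2$, let $\tau\to0$, and use $\frac12\le g\le\frac32$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:current}}\label{app:current}

\begin{proof}
Relabel the atoms so that $v_1\le\dots\le v_N$, and put $w_{kl}=\eps^{-1}\int\pi_k\pi_l\dd\rho_0$. For $1\le n<N$, let $u^n$ be the indicator vector of $\{n+1,\dots,N\}$. The coordinates of $Hv$ sum to zero, so $\sca{u^n}{Hv}\le\frac12\|Hv\|_1\le m$. By \eqref{eq:H} and $h\ge m$,
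\begin{equation}\label{eq:flux}
\sum_{k\le n<l}w_{kl}(v_l-v_k)\le1 .
\end{equation}
The cuts $n=j-1$ and $n=j$ give $F_j(0)\le2$. Then $F_j(s)\le2e^s$ by \eqref{eq:shift}.

\medskip\noindent\textbf{Control on one cut.}
Fix $n$ and $j$. Let $f_j(s)$ be the quantity $F_j(s)$ computed with $u^n$ in place of $v$. Then $f_j(s)=|\partial_{u^n}G_j(\psi^{j,s})|$ and $\eps f_j\le q_j'$.

Let $\Pi=\sum_{k\le n<l}\pi_k\pi_l$ and $E(s)=\eps^{-1}\int\Pi(\psi^{j,s},\cdot)\dd\rho_0$. Thus $E(s)$ is the second derivative of $\psi\mapsto\int\psi^{c,\eps}\dd\rho_0$ in the direction $u^n$, taken at $\psi^{j,s}$. Exchanging derivatives and using \eqref{eq:prekopa},
\[
E'(s)=\eps\,\partial_{u^n}^2G_j(\psi^{j,s})\le\eps f_j^2/q_j\le f_j\,q_j'/q_j .
\]
The difference $E-f_j$ involves only pairs $k,l\ne j$. The shift multiplies their products $\pi_k\pi_l$ by $Z^{-2}\ge1-2\pi_{j,s}$. Hence
\[
f_j(s)\le f_j(0)+\frac2\eps\int\pi_{j,s}\Pi\dd\rho_0+\int_0^sf_j\,\frac{q_j'}{q_j}.
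\]
The middle term is nondecreasing in $s$, and $q_j(s)/q_j(0)\le\Lambda(s)$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:cut}
f_j(s)\le\Lambda(s)\Big(f_j(0)+\frac2\eps\int\pi_{j,s}\Pi\dd\rho_0\Big).
\end{equation}

\noindent\textbf{Summation over the cells.}
Let $t=\sum_j\pi_j|j-n-\frac12|\ge\frac12$. For $T>0$, at most $4T$ indices satisfy $|j-n-\frac12|\le T$. Since $\pi_{j,s}\le\min(1,e^s\pi_j)$,
\[
\sum_j\pi_{j,s}\le\min_{T>0}\big(4T+e^st/T\big)=4\sqrt{e^st}\le6e^{s/2}t .
\]
For $k\le n<l$ we have $l-k=|l-n-\frac12|+|k-n-\frac12|$. It follows that $t\,\Pi\le\sum_{k\le n<l}\pi_k\pi_l(l-k)$. Also $\sum_jf_j(0)=2\sum_{k\le n<l}w_{kl}$. Summing \eqref{eq:cut} over $j$ therefore yields
\[
\sum_jf_j(s)\le14e^{s/2}\Lambda(s)\sum_{k\le n<l}w_{kl}(l-k).
\]

\noindent\textbf{Summation over the cuts.}
We have $|v_j-v_k|=\sum_n(v_{n+1}-v_n)|u_j^n-u_k^n|$. Multiplying the last inequality by $v_{n+1}-v_n$ and summing over $n$, we find
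\[
\sum_jF_j(s)\le14e^{s/2}\Lambda(s)\sum_{k<l}w_{kl}(l-k)(v_l-v_k).
\]
The last sum equals the sum over $n$ of the left-hand sides of \eqref{eq:flux}, so it is at most $N$.
\end{proof}

\end{document}
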